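\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\COD}{\mathrm{COD}}
\newcommand{\MCOD}{\mathrm{MCOD}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Optimal Variable Clustering\\ for Matrix Valued Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Lee, Deng and Ning showed that a hierarchical algorithm recovers the row clusters of a Gaussian $p\times q$ matrix with $K_2$ column clusters from $n$ samples once the cluster separation is of order $\{(\log p)/(nK_2)\}^{1/2}$, and that this order is minimax optimal. We give short, self-contained proofs of both statements from a single elementary inequality for Gaussian quadratic forms. The consistency proof needs no polarization, whitening or Hanson--Wright inequality. The lower bound needs no Kullback--Leibler computation and no inequality of Fano or Birg\'e type. All constants are explicit, and one construction gives the lower bound for every nontrivial number of row clusters and every column partition.
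\end{abstract}

{\small\noindent\textit{Keywords}: Variable clustering, matrix data, exact recovery, minimax lower bound, Gaussian quadratic form}

\section{Introduction}

When each observation is a matrix, such as a table of expression levels indexed by genes and tissues, one often wants to group its rows and its columns. If the data are centered, the groups have to be read from the covariance. \citet{LDN} formalized this problem with the latent variable model
\begin{equation}\label{model}
X=AZB^T+\Gamma\in\RR^{p\times q}.
\end{equation}
Here $Z$ is a centered random $K_1\times K_2$ matrix, and $\Gamma$ is independent of $Z$ with independent centered entries. The membership matrices $A\in\{0,1\}^{p\times K_1}$ and $B\in\{0,1\}^{q\times K_2}$ have exactly one $1$ in each row and no zero column. The task is to recover the row partition $\cG$, whose clusters are the sets $\{a:A_{ak}=1\}$, from independent copies $X^{(1)},\dots,X^{(n)}$ of $X$.

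For random vectors, \citet{Bunea} introduced the covariance difference criterion and found the minimax separation rate $\{(\log p)/n\}^{1/2}$. The main theorem of \citet[Section 3.1]{LDN} shows that a weighted, hierarchical version of this method succeeds under model (\ref{model}) at separation $\{(\log p)/(nK_2)\}^{1/2}$. Their Section 3.2 gives the matching lower bound. We know of no proofs of these two results other than the original ones, which rest on the Hanson--Wright inequality \citep{RV} and on the lemma of \citet{Birge}, respectively. Elementary proofs of the Hanson--Wright inequality are available \citep{Moshksar,Ziemann}. Inserting them does not shorten the argument, however, because most of the work lies in preparing the model for the two cited tools.

In this paper we derive both results from the inequality
\begin{equation}\label{key}
\EE e^{Q}\cdot\EE e^{-Q}\le e^{\|M\|_F^2},\qquad Q=\tfrac12\,g^TMg,\quad g\sim N(0,I),\quad \|M\|_F^2\le\tfrac12,
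\end{equation}
whose proof takes three lines. Our first contribution is a direct proof of consistency. Once all rows of $X$ are written in terms of one standard Gaussian vector, each weighted product of two rows is already a quadratic form, and a trace identity bounds its Frobenius norm by exactly the quantity that appears in the theorem.

Our second contribution is a different proof of the lower bound. We hide one pair of rows in a sparse covariance matrix, so that exchanging two rows alters only a bounded number of entries. Then we apply (\ref{key}) to the log-likelihood ratio. The normalizing constants cancel between the two factors, and no inverse, determinant or eigenvector of the model has to be computed.

The general tools are classical. Inequality (\ref{key}) is a symmetrized form of the chi-square Laplace transform bound used, for example, by \citet{LM}. The product that appears in its proof is also the known formula for the $\chi^2$ divergence between centered Gaussians \citep[Lemma A.1]{FRW}. For the use of this divergence in place of Fano's inequality, see \citet[Theorem 2.6]{Tsybakov}, \citet[Example II.5]{Guntuboyina} and \citet{VJ}. From \citet{LDN} and \citet{Bunea} we retain the deterministic passage from entrywise error to exact recovery, and the idea of generating hypotheses by exchanging two rows. The choice of independent latent columns, with noise variance equal to the column cluster size, also comes from \citet{LDN}. No result of these papers is assumed in our proofs.

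Section \ref{sec:method} recalls the algorithm. Section \ref{sec:theory} states the two theorems and compares the arguments with the original ones, and Section \ref{sec:discussion} comments on their scope. Complete proofs are in the Supplementary Material that follows the references.

\medskip
\noindent{\bf Notation}. We write $a\sim b$ when rows $a$ and $b$ share a cluster of $\cG$. The $a$th row of $X$ is $X_{a\cdot}$, the Frobenius norm is $\|\cdot\|_F$, and the Euclidean norm is $\|\cdot\|$. Throughout, $p\ge3$ and $K_1\ge2$, so that the maxima and minima below range over nonempty sets.

\section{Methodology}\label{sec:method}

The definitions in this section are those of \citet{LDN}. For a $p\times p$ matrix $S$, put
\[
\COD_S(a,b)=\max_{c\ne a,b}|S_{ac}-S_{bc}|,\qquad \MCOD(S)=\min_{a\nsim b}\COD_S(a,b).
\]
For a positive semi-definite $q\times q$ weight $W=LL^T$, put
\[
\Sigma_{p,W}=\EE(XWX^T),\qquad \|X\|_W=K_2^{1/2}\max_{1\le a\le p}\|L^T\Var(X_{a\cdot})L\|_F.
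\]
Cluster separation is measured by the ratio $\MCOD(\Sigma_{p,W})/\|X\|_W$, whose denominator is understood to be positive. Under (\ref{model}) we have $\Sigma_{p,W}=A\,\EE(ZB^TWBZ^T)A^T+\EE(\Gamma W\Gamma^T)$, and the last term is diagonal. Hence
\begin{equation}\label{within}
\COD_{\Sigma_{p,W}}(a,b)=0\quad\text{whenever } a\sim b.
\end{equation}

\medskip
\noindent{\bf Algorithm 1.} The input is a matrix $\hat\Sigma$ and a threshold $\alpha>0$. Start from the partition into singletons. Repeatedly merge two blocks $I,J$ that minimize $\max_{a\in I,b\in J}\COD_{\hat\Sigma}(a,b)$, as long as this value is at most $\alpha$. Return the resulting partition $\hat\cG$.

\medskip
The weight of main interest, $W_O=B(B^TB)^{-2}B^T/K_2$, depends on $B$ and has to be estimated. The sample is therefore split, independently of the data, into folds $D_1$ and $D_2$. The first fold produces a positive semi-definite estimate $\hat W$ of the target weight $W$. With $m=|D_2|$, the second produces
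\[
\hat\Sigma_{p,\hat W}=\frac1m\sum_{i\in D_2}X^{(i)}\hat WX^{(i)T}.
\]
The quantities $\Sigma_{p,\hat W}$ and $\|X\|_{\hat W}$ are evaluated with $\hat W$ held fixed.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Clustering Consistency}

The first result is the main theorem of \citet{LDN}, with explicit constants.

\begin{theorem}\label{thm:upper}
Let $X$ follow model (\ref{model}) with jointly Gaussian entries, and let $m\ge6\log p$. Take $c_0\ge4$, $c_1=\sqrt{48n/m}$ and $\eta\ge c_1\sqrt{(\log p)/(nK_2)}$. Suppose that
\begin{itemize}
\item[(A1)] $\MCOD(\Sigma_{p,W})/\|X\|_W>c_0\eta$;
\item[(A2)] $\big\{\MCOD(\Sigma_{p,\hat W})/\|X\|_{\hat W}\big\}\big/\big\{\MCOD(\Sigma_{p,W})/\|X\|_W\big\}>4/c_0$.
\end{itemize}
Then Algorithm 1, run on $\hat\Sigma_{p,\hat W}$ with $\alpha=2\eta\|X\|_{\hat W}$, returns $\hat\cG=\cG$ with probability greater than $1-1/p$.
\end{theorem}

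For the even split $m=n/2$ used by \citet{LDN}, $c_1$ is the universal constant $\sqrt{96}<10$, and their assumption $\log p=o(n)$ gives $m\ge6\log p$ for all large $n$. For a deterministic weight one may take $m=n$. Condition (A2) depends on the first fold, and we prove the conclusion conditionally on every realization of that fold for which it holds.

The original proof polarizes each entry of $\hat\Sigma_{p,\hat W}$, whitens the sum and the difference of the two rows, and stacks the samples into block diagonal quadratic forms. It then applies the Hanson--Wright inequality twice, absorbs the operator norm terms, and bounds the cross-covariance between the rows. In Section \ref{app:upper}, identity (\ref{trace}) and one use of (\ref{key}) replace all of these steps. Since no matrix is inverted, singular weights and covariances need no separate treatment.

\subsection{Minimax Optimality}

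Let $M_O=M_O(p,q,K_1,K_2,\eta)$ consist of the covariance matrices $\Sigma$ of $\mathrm{vec}(X)$ for which $X$ is Gaussian, follows (\ref{model}), and has $\MCOD(\Sigma_{p,W_O})/\|X\|_{W_O}\ge\eta$.

\begin{theorem}\label{thm:lower}
Let $2\le K_1<p$, $1\le K_2\le q$ and $\tau=\min\big\{1,\sqrt{(\log p)/(nK_2)}\big\}$. If $0\le\eta\le\tau/26$, then every estimator $\hat\cG$ satisfies
\[
\sup_{\Sigma\in M_O}\PP_\Sigma(\hat\cG\ne\cG)\ \ge\ 1-\frac{p^{1/8}}{\sqrt{p-1}}\ >\ \frac17 .
\]
\end{theorem}

Thus the order of $\eta$ in Theorem \ref{thm:upper} cannot be improved for $W=W_O$. \citet{LDN} state the bound $1/7$ for $K_1\ge3$, and write out the proof for three equal row clusters and equal column clusters. They diagonalize the latent covariance, invert the Kronecker structured blocks of $\Sigma$, and evaluate a Kullback--Leibler divergence through the eigenvalues of a rank two perturbation, before invoking Birg\'e's lemma. The proof in Section \ref{app:lower} needs only the lengths of the rows of a sparse matrix. It applies to any prescribed $B$, and its error bound tends to one as $p$ grows.

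\begin{remark}
The restriction $K_1<p$ and the truncation of $\tau$ are not written in the original statement, but neither can be dropped. If $K_1=p$, there is only one partition. Next, $W_O$ has a factor $L$ with $K_2$ columns, so $(\Sigma_{p,W_O})_{aa}=\tr\{L^T\Var(X_{a\cdot})L\}\le\|X\|_{W_O}$. By positive semi-definiteness, all entries are bounded in absolute value by $\|X\|_{W_O}$, and so $M_O$ is empty for $\eta>2$. The original proof likewise needs $\log p\lesssim nK_2$, through its requirement $\epsilon<1$. When $\log p\le\kappa nK_2$ for a constant $\kappa\ge1$, Theorem \ref{thm:lower} covers the original range $\eta<c\sqrt{(\log p)/(nK_2)}$ with $c=1/(26\sqrt\kappa)$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The probabilistic part of the proof of Theorem \ref{thm:upper} uses only that $X$ is centered and Gaussian. Independence of the noise enters through (\ref{within}) alone. Suppose instead that the within-cluster values of $\COD_{\Sigma_{p,\hat W}}$ are at most $\gamma$, and that $\MCOD(\Sigma_{p,\hat W})>\gamma+4\eta\|X\|_{\hat W}$. The same proof then works with $\alpha$ increased by $\gamma$, which gives the dependent noise theorem of \citet[Section 6.1]{LDN}.

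The class $M_O$ leaves the cluster sizes free. Our construction uses this freedom to treat all $K_1$ at once, including $K_1=2$, where equal clusters have a smaller threshold \citep[Theorem 3.1]{Bunea}. Remark \ref{rem:balanced} shows that the argument also covers three equal clusters, as in the original construction. We have not optimized the constants, and (A2) remains a hypothesis on the initial estimate, as it is in the original theorem.

\newpage
\appendix
\noindent{\Large\bf Supplementary Material}

\section{Proofs}

Both proofs use inequality (\ref{key}), which we establish first.

\begin{lemma}\label{lem}
Let $g$ be a standard Gaussian vector, let $M$ be a square matrix with $\|M\|_F^2\le1/2$, and let $Q=g^TMg/2$. Then $\EE e^{Q}\cdot\EE e^{-Q}\le\exp(\|M\|_F^2)$.
\end{lemma}

\begin{proof}
Replacing $M$ by $(M+M^T)/2$ preserves $Q$ and does not increase $\|M\|_F$, so let $M$ be symmetric, with eigenvalues $\mu_j$. By rotation invariance and the formula $\EE e^{\mu g_1^2/2}=(1-\mu)^{-1/2}$ for $\mu<1$,
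\[
\EE e^{Q}\cdot\EE e^{-Q}=\prod_j(1-\mu_j^2)^{-1/2}\le\exp\Big(\sum_j\mu_j^2\Big),
\]
because $(1-x)^{-1}\le1+2x\le e^{2x}$ for $0\le x\le1/2$.
\end{proof}

\subsection{Clustering Consistency}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Condition on the split and the first fold, so that $\hat W=LL^T$ is fixed. Abbreviate $S=\Sigma_{p,\hat W}$, $\hat S=\hat\Sigma_{p,\hat W}$ and $v=\|X\|_{\hat W}/\sqrt{K_2}$.

Since $X$ is centered and Gaussian, it has the law of a linear image of a standard Gaussian vector $g$. We may thus write $(X_{a\cdot}L)^T=R_ag$ for all $a$, with deterministic matrices $R_a$. Each $R_aR_a^T=L^T\Var(X_{a\cdot})L$ has Frobenius norm at most $v$. Hence, by Cauchy--Schwarz,
\begin{equation}\label{trace}
(X\hat WX^T)_{ab}=g^TR_a^TR_b\,g,\qquad \|R_a^TR_b\|_F^2=\tr(R_aR_a^T\,R_bR_b^T)\le v^2 .
\end{equation}
Let $\lambda=\sqrt{3(\log p)/m}$, so that $\lambda^2\le1/2$, and take $M=\pm\lambda R_a^TR_b/v$ in Lemma \ref{lem}. Jensen's inequality gives $\EE e^{Q-\EE Q}\le\EE e^Q\cdot\EE e^{-Q}\le e^{\lambda^2}$. The variable $\pm m\lambda(\hat S-S)_{ab}/(2v)$ is a sum of $m$ independent copies of $Q-\EE Q$, so Markov's inequality yields
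\[
\PP\big\{\pm(\hat S-S)_{ab}>4\lambda v\big\}\le e^{-2m\lambda^2}e^{m\lambda^2}=p^{-3}.
\]
The choice of $c_1$ gives $4\lambda v\le\eta\|X\|_{\hat W}=\alpha/2$. Take a union bound over the two signs and the pairs $a<b$. With probability greater than $1-1/p$, all off-diagonal entries of $\hat S-S$ are at most $\alpha/2$ in absolute value, and therefore $|\COD_{\hat S}(a,b)-\COD_S(a,b)|\le\alpha$ for all $a,b$.

If $a\sim b$, then $\COD_S(a,b)=0$ by (\ref{within}). If $a\nsim b$, then $\COD_S(a,b)>4\eta\|X\|_{\hat W}=2\alpha$ by (A1) and (A2). So on the event above,
\[
\COD_{\hat S}(a,b)\le\alpha\quad\Longleftrightarrow\quad a\sim b .
\]
Consequently Algorithm 1 never merges rows from different clusters, and it cannot stop while two of its blocks lie in the same cluster. It returns $\cG$.
\end{proof}

\subsection{Minimax Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
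\emph{Step 1: averaging the columns.}
Fix any $B$. Let the columns of $Z$ be independent $N(0,C)$, and let $\Gamma_{ab}$ be Gaussian with variance equal to the size of the column cluster containing $b$. The matrix of cluster averages is
\[
Y=XB(B^TB)^{-1}=AZ+\bar\Gamma,
\]
where $\bar\Gamma$ has independent $N(0,1)$ entries. Its $K_2$ columns are thus independent $N(0,S)$, with $S=I+ACA^T$. For the factor $L=B(B^TB)^{-1}/\sqrt{K_2}$ of $W_O$ we have $XL=Y/\sqrt{K_2}$, so $L^T\Var(X_{a\cdot})L=S_{aa}I_{K_2}/K_2$ and
\begin{equation}\label{reduce}
\Sigma_{p,W_O}=S,\qquad\|X\|_{W_O}=\max_aS_{aa}.
\end{equation}
The residual $X-YB^T=\Gamma-\bar\Gamma B^T$ consists of deviations of i.i.d.\ Gaussian variables from their averages. It is therefore independent of $Y$, and its law does not involve $A$. Hence the likelihood ratio of the whole sample between two choices of $A$ is that of the $nK_2$ independent averaged columns.

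\medskip
\emph{Step 2: a hidden pair.}
Put $\rho=\tau/24$. Let $C$ be the covariance matrix of
\[
\sqrt\rho\,(\xi_1+\xi_2,\ \xi_2+\xi_3,\ \dots,\ \xi_{K_1-1}+\xi_{K_1},\ 0),
\]
where the $\xi_k$ are independent $N(0,1)$. Let $A$ have first cluster $\{1,2\}$, $k$th cluster $\{k+1\}$ for $1<k<K_1$, and last cluster $\{K_1+1,\dots,p\}$. Write $H=ACA^T$ and $S=I+H$.

Suppose that $a$ and $b$ lie in clusters $k<l$. If $k=1$, let $c$ be the other member of $\{1,2\}$; then $H_{ac}=2\rho$ and $H_{bc}\le\rho$. If $k>1$, take $c$ in cluster $k-1$; then $H_{ac}=\rho$ and $H_{bc}=0$. By (\ref{reduce}), the separation is at least $\rho/(1+2\rho)\ge\tau/26\ge\eta$.

For $j=2,\dots,p$, let $T_j$ be the permutation matrix that exchanges $2$ and $j$, with $T_2=I$. Replacing $A$ by $T_jA$ preserves the separation, so it gives a model in $M_O$. Denote its partition by $\cG_j$ and the law of its sample by $\PP_j$, and put $S_j=T_jST_j$. The $p-1$ partitions are distinct, since the cluster of row $1$ in $\cG_j$ is $\{1,j\}$.

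The nonzero entries in a row of $H/\rho$ form part of the list $(2,2,1)$ or of the list $(1,1,2,1)$. So the rows of $H$ are nonnegative with squared length at most $9\rho^2$, and any two are at squared distance at most $18\rho^2$. As $T_jH-H$ has at most two nonzero rows,
\[
\|S_j-S\|_F\le\|(T_jH-H)T_j\|_F+\|HT_j-H\|_F=2\|T_jH-H\|_F\le12\rho=\tau/2 .
\]
Since $S\succeq I$, it follows that
\begin{equation}\label{close}
\|S^{-1/2}(S_j-S)S^{-1/2}\|_F\le\tau/2 .
\end{equation}

\medskip
\emph{Step 3: change of measure.}
The events $E_j=\{\hat\cG=\cG_j\}$ are disjoint, so we can fix $j$ with $\PP_2(E_j)\le1/(p-1)$. Let $\ell$ be the density of $N(0,S_j)$ with respect to $N(0,S)$. Then
\[
\ell(S_j^{1/2}g)=\text{const}\cdot e^{Q},\qquad Q=\tfrac12\,g^TMg,\qquad M=S_j^{1/2}S^{-1}S_j^{1/2}-I .
\]
With $F=S^{-1/2}S_j^{1/2}$, the symmetric matrices $M=F^TF-I$ and $FF^T-I$ have the same eigenvalues. The latter is the matrix in (\ref{close}), so $\|M\|_F\le\tau/2$. Using $\EE_{N(0,S_j)}\ell^{-1}=1$ and Lemma \ref{lem}, we obtain
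\[
\EE_{N(0,S)}\ell^2=\EE_{N(0,S_j)}\ell\cdot\EE_{N(0,S_j)}\ell^{-1}=\EE e^Q\cdot\EE e^{-Q}\le e^{\tau^2/4}.
\]
By Cauchy--Schwarz and Step 1,
\[
\PP_j(E_j)^2\le\PP_2(E_j)\int\Big(\frac{d\PP_j}{d\PP_2}\Big)^2d\PP_2\le\frac{e^{nK_2\tau^2/4}}{p-1}\le\frac{p^{1/4}}{p-1}.
\]
Thus $\PP_j(\hat\cG\ne\cG_j)\ge1-p^{1/8}/\sqrt{p-1}$. This bound increases with $p$, and at $p=3$ it exceeds $0.18>1/7$.
\end{proof}

\begin{remark}[Equal row clusters]\label{rem:balanced}
If $K_1=3$ and $p\ge6$ is divisible by $3$, the bound $1/7$ persists when the row clusters are required to have equal sizes. Only Step 2 changes. Take $C=\theta\theta^T$, where $\theta=(1,1+\epsilon,1+2\epsilon)^T$ and $\epsilon=\tau/8$. Then $S=I+uu^T$ with $u=A\theta$. We have $\MCOD(S)\ge\epsilon$ and $\max_aS_{aa}\le3$, so the separation is at least $\tau/24$.

Exchanging a fixed row of the middle cluster with each row outside that cluster gives $2p/3$ distinct partitions. Each exchange adds to $u$ a vector $d$ with $\|d\|=\sqrt2\,\epsilon$, and so adds $ud^T+du^T+dd^T$ to $S$. Since $\|S^{-1/2}u\|\le1$ and $S\succeq I$, the left side of (\ref{close}) is at most $2\|d\|+\|d\|^2\le\tau/2$. Step 3, with the unexchanged model as reference, now gives error probability at least $1-p^{1/8}/\sqrt{2p/3}>1/7$.
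\end{remark}

\end{document}
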